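\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{claim}{Claim}[section]
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Functions That Are Convex for Some Hadamard Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a convex function with a unique minimizer on any complete Riemannian manifold is also convex for a Hadamard metric of curvature at most $-1$. No smoothness or strong convexity is assumed, and the values of the function are not changed. For a compact set of minimizers, the same holds exactly when that set is a ball in a suitable smooth sense. This follows from a necessary and sufficient condition for a nonconvex function to become convex in a Hadamard metric, in which completeness is decided along a single curve. We also exhibit a convex function on a hyperbolic space that no smooth change of coordinates makes convex.
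\end{abstract}

\section{Introduction}
Much of the interest of Riemannian optimization comes from the dependence of convexity on the metric. A problem
\begin{equation}\label{eq:P}
\min f(x)\quad\text{s.t.}\quad x\in M
\end{equation}
that is nonconvex in the given coordinates may be convex along the geodesics of a well-chosen metric; see \cite{CFLN}, \cite{U} and \cite{V}. The algorithms that exploit this, such as the proximal point method
\begin{equation}\label{eq:prox}
x^{k+1}=\operatorname{argmin}_{x\in M}\Big\{f(x)+\frac{\lambda_k}{2}d^2(x,x^k)\Big\}
\end{equation}
of Ferreira and Oliveira \cite{FO}, are usually studied on Hadamard manifolds. Two questions therefore determine the scope of the theory. Which functions are convex for some Hadamard metric? Is anything lost by asking for nonpositive curvature?

The existence of a metric making a given function convex is discussed by Rapcs\'ak and Csendes \cite{RC}, Udri\c{s}te \cite{U} and Vishnoi \cite[Section 5.4]{V}, and it is Problem 1.1 of Wang and Ye \cite{WY}. Proposition 3.4 of \cite{WY} shows that a smooth function that is convex near its critical points is convex for some affine connection, which need not be complete or come from a metric. Boumal, Criscitiello and Rebjock \cite{BCR} obtain a complete metric for $C^\infty$ functions on contractible manifolds that satisfy a global Polyak--{\L}ojasiewicz inequality, and Sontag \cite{So} weakens that inequality. These two works allow noncompact sets of minimizers. They rely on a normal form in which $f$ is a sum of squares, and no such form exists at a degenerate minimizer or for a nonsmooth function.

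Our starting point is the paper of Bento, Ferreira and Oliveira \cite{BFO}. They prove that \eqref{eq:prox} converges for a maximum of smooth functions that is convex near its minimizers and whose generalized gradients stay away from zero elsewhere. For a fixed metric this class is larger than the convex class. We ask whether it is still larger when the metric may be changed.

Theorem \ref{th:main} answers these questions for coercive functions. Such a function is convex for a Hadamard metric if and only if it is lower-$C^2$, its stationary points are minimizers and form a ball, it is convex near them for some metric of arbitrary curvature, and it is stably convex along \emph{one} curve going to infinity. The last condition is automatic for smooth and for semialgebraic functions, but it can fail for a maximum of two analytic functions. It follows that the shape of the solution set is the only obstruction to replacing a complete metric by a Hadamard metric. Flat metrics, which correspond to the hidden convexity of \cite{FHH} with smooth changes of variables, do not have this property.

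The proof has three parts. First we make the curvature negative near the solution set, by a deformation that bends geodesics only away from minimizers and so tolerates any degeneracy of $f$. Next we fill the rest of $M$ with infinitely long curves along which $f$ is convex. The kinks of $f$ can force such curves to escape in finite time, and we prevent this by steering the two halves of the family alternately into a thin tube around the one good curve. Finally we stretch the metric transversally to these curves. This last step adapts the warped products of Bishop and O'Neill \cite{BO}; related extensions of metrics across a convex boundary appear in \cite{PV}.

The paper is arranged as follows. Section \ref{sec:not} fixes notation. Section \ref{sec:conv} collects facts on convex sets and on a change of metric. Section \ref{sec:dd} sets up the second-order calculus that we use for nonsmooth functions. In Section \ref{sec:main} we state and prove the main theorem. Section \ref{sec:ex} contains two examples, one showing that the condition at infinity is needed and one showing that curvature is needed. A topological argument is left to the Appendix.

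\subsection{Notation and terminology}\label{sec:not}
Throughout, $M$ is a connected manifold without boundary of dimension $n\ge2$. Smooth means $C^\infty$, and all metrics are smooth. A \emph{Hadamard metric} is a complete metric of nonpositive sectional curvature on a simply connected manifold. The connection, gradient and Hessian of a metric $g$ are written $\nabla$, $\grad$ and $\Hess$, and those of $g_i$ are written $\nabla^i$, $\grad_i$ and $\Hess_i$. The difference of two such connections is a symmetric tensor. The curvature tensor is normalized so that $R(v,w,w,v)$ is the sectional curvature when $v,w$ are orthonormal.

A function is \emph{convex for $g$} on an open set if it is convex along every geodesic segment in that set. It is \emph{lower-$C^2$} if, in some chart around each point, it becomes convex after adding a multiple of $|x|^2$. A finite maximum of functions with locally Lipschitz gradients is lower-$C^2$, and so is every function that is convex for some metric \cite{Ba}. We call $f:M\to\R$ \emph{coercive} if all the sets $\{f\le c\}$ are compact. We write $f^*=\inf f$ and $U^*=\{f=f^*\}$.

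\section{Convex sets and changes of metric}\label{sec:conv}
In this section $U$ is a nonempty, compact, connected and locally convex subset of a Riemannian manifold. Its structure is classical.

\begin{proposition}\label{pr:CG}
The set $U$ is a topological manifold with possibly empty boundary $\partial U$, of some dimension $k$. Its interior $N$ is a smooth, embedded, totally geodesic submanifold. For all small $r>0$ the following statements hold.
\begin{itemize}
\item[i)] If $x\in U$, $q\in N$ and $d(x,q)<r$, then the minimal segment from $q$ to $x$ lies in $N$, except possibly for $x$. In particular, $U\cap B_r(q)$ lies in the $k$-manifold $L_q=\exp_q\{v\in T_qN:|v|<r\}$.
\item[ii)] For $x\in U$, the set $K_x=\{t\exp_x^{-1}q:\ t>0,\ q\in N,\ d(x,q)<r\}$ is a convex cone, and it is the relative interior of the tangent cone of $U$ at $x$. Its span $T_xU$ equals $T_xL_q$ for every $q$ as in i).
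\end{itemize}
\end{proposition}
\begin{proof}
See \cite[Section 1]{CG} and \cite{Wa}.
\end{proof}

\begin{definition}\label{df:cell}
The set $U$ is a \emph{cell} if there is a smooth map $z:M\to\R^k$, injective on $U$, such that for every $x\in U$ the map $dz:T_xU\to\R^k$ is an isomorphism and the vector $E(x)\in T_xU$ defined by $dz(E(x))=z(x)$ belongs to $-K_x$.
\end{definition}

In words, $U$ is strictly star-shaped in some coordinates. This does not depend on the metric, and a point is a cell.

\begin{proposition}\label{pr:cell}
\begin{itemize}
\item[i)] A nonempty compact convex subset of a Hadamard manifold is a cell and is homeomorphic to a closed ball.
\item[ii)] If $U$ is homeomorphic to a closed ball of dimension $k\ne4,5$, then $U$ is a cell.
\end{itemize}
\end{proposition}
\begin{proof}
For i), fix $p\in N$. By Proposition \ref{pr:CG}, the segment from $p$ to any $x\in U$ lies in $N$ except possibly for $x$. Thus $U\subset\exp_p(T_pN)$. Let $z$ be $\exp_p^{-1}$ followed by the orthogonal projection onto $T_pN$. Then $-E(x)=\exp_x^{-1}p\in K_x$, so $U$ is a cell. Moreover $t\,z(U)\subset\inter z(U)$ for $0\le t<1$, so the radial function of $z(U)$ is continuous and $z(U)$ is homeomorphic to a ball. Item ii) is proved in the Appendix.
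\end{proof}

Take $r$ so small that, for every $q\in U$, the function $d_q^2=d^2(\cdot,q)$ is smooth with positive definite Hessian on $B_{2r}(q)$. Fix a smooth $\chi:\R\to\R$ that has $\chi'>0$ on $(-\infty,r^2)$ and is constant on $[r^2,\infty)$. For $q\in N$ put
\begin{equation}\label{eq:Pq}
P_q=\chi(d_q^2).
\end{equation}
At points $x\in U$ we then have
\begin{equation}\label{eq:Pq2}
\grad P_q\in T_xU,\qquad \Hess P_q(y,y)=\chi'(d_q^2)\Hess d_q^2(y,y)\quad\text{for } y\perp T_xU .
\end{equation}

The next lemma is the computation behind the hyperboloid model of hyperbolic space.

\begin{lemma}\label{lm:lor}
Let $\varrho$ be a smooth function with $W:=1-|\grad\varrho|^2>0$. Then $g'=g-d\varrho\otimes d\varrho$ is a Riemannian metric, and
\begin{align*}
(\nabla-\nabla')(v,v)&=\frac{\Hess\varrho(v,v)}{W}\,\grad\varrho,\\
R'(v,w,w,v)&=R(v,w,w,v)-\frac{\Hess\varrho(v,v)\Hess\varrho(w,w)-\Hess\varrho(v,w)^2}{W}.
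\end{align*}
\end{lemma}
\begin{proof}
The metric $g'$ is induced on the graph of $\varrho$ in $(M\times\R,\,g-ds^2)$. The vector $\nu=(\grad\varrho,1)$ is normal to the graph and has square $-W$. For vector fields $v,w$, the ambient derivative of the lift of $w$ along the lift of $v$ is the lift of $\nabla_vw$ plus $\Hess\varrho(v,w)\,(0,1)$. The vector $(0,1)$ is the sum of $\nu/W$ and the lift of $-\grad\varrho/W$. The tangential part gives the first formula. The normal part shows that the second fundamental form is $\Hess\varrho\cdot\nu/W$, and the Gauss equation gives the second formula.
\end{proof}

\section{Directional derivatives}\label{sec:dd}
In this section $f$ is lower-$C^2$. It is then locally Lipschitz and regular, that is, Clarke's derivative $f^\circ(x,v)$ equals the one-sided directional derivative; see \cite{C}. A point $x$ is \emph{stationary} if $0\in\partial^\circ f(x)$, where $\partial^\circ f(x)\subset T_x^*M$ is Clarke's subdifferential. For $v\in T_xM$ put
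\[
m(v)=-f^\circ(x,-v)=\min\{\xi(v):\xi\in\partial^\circ f(x)\}.
\]
The function $m$ is lower semicontinuous and locally bounded on $TM$. On each $T_xM$ it is positively homogeneous and superadditive. A point $x$ is nonstationary exactly when $m(v)>0$ for some $v\in T_xM$. By regularity, $m(\sigma'(t))$ is the left derivative of $f\circ\sigma$ at any $t$ where the curve $\sigma$ is differentiable.

\subsection{Second derivatives along curves}
By a \emph{jet} we mean the position, velocity and acceleration of a $C^2$ curve at one instant. Two jets with the same position $x$ and the same velocity differ by a vector $a\in T_xM$ that does not depend on the chart, and we write them as $j$ and $j+a$. If $\sigma$ has jet $j$ at $0$, define
\[
D(j)=\liminf_{s\to0}\frac{f(\sigma(s))+f(\sigma(-s))-2f(\sigma(0))}{s^2}.
\]
As $f$ is locally Lipschitz, this depends only on $j$. Let $[v]_g$ be the jet of the $g$-geodesic with velocity $v$, and put $H_g(v)=D([v]_g)$. Note that $H_g(tv)=t^2H_g(v)$ for $t\ne0$.

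\begin{lemma}\label{lm:D}
\begin{itemize}
\item[i)] $D(j+a)\ge D(j)+m(a)$. In particular, for any two metrics,
\[
H_{g'}(v)\ge H_g(v)+m\big((\nabla-\nabla')(v,v)\big).
\]
\item[ii)] $D$ is locally bounded below.
\item[iii)] $f$ is convex for $g$ on an open set if and only if $H_g\ge0$ there.
\end{itemize}
\end{lemma}
\begin{proof}
In a chart, replacing $j$ by $j+a$ moves $\sigma(\pm s)$ by $s^2a/2+o(s^2)$. Since
\[
\liminf_{y\to x,\ t\downarrow0}\frac{f(y+ta)-f(y)}{t}=m(a),
\]
item i) follows. In a chart where $f+C|x|^2$ is convex, a straight line with velocity $v$ has $D\ge-2C|v|^2$. Together with i), this gives ii). Item iii) is Schwarz's theorem: a continuous function of one variable with nonnegative lower symmetric second derivative is convex.
\end{proof}

\subsection{Stable jets}
\begin{definition}
A jet with velocity $v$ is \emph{stable} if $m(v)>0$ and $D\ge0$ on a neighborhood of the jet. A \emph{stable ray} is a $C^2$ curve $\gamma:[0,\infty)\to M$ all of whose jets are stable.
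\end{definition}

Thus $f$ increases along a stable ray and is convex along all curves sufficiently $C^2$-close to it. No metric is involved. Stable jets form an open set, which is preserved by the time changes $t\mapsto ct$ with $c>0$.

\begin{lemma}\label{lm:S}
Let $j$ be a jet at $x$ with velocity $v$, where $m(v)>0$.
\begin{itemize}
\item[i)] The jet $j+\nu v$ is stable for all large $\nu\in\R$. If it is stable for one $\nu$, it is stable for every larger $\nu$.
\item[ii)] If $f$ is convex for $g$ near $x$, then $[v]_g+v$ is stable.
\item[iii)] If $H_g(w)\ge c|w|^2$ for all $w$ based near $x$, with $c>0$, then $[v]_g$ is stable.
\end{itemize}
\end{lemma}
\begin{proof}
The function $m$ has a positive lower bound near $v$. For fixed $\nu$, adding to each jet $\nu$ times its velocity is a homeomorphism of the space of jets. So i) follows from items i) and ii) of Lemma \ref{lm:D}. For ii) and iii), write nearby jets as $[w]_g+a$ and use $D([w]_g+a)\ge H_g(w)+m(a)$.
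\end{proof}

\section{Hadamard Metrics for Nonconvex Problems}\label{sec:main}
This section is devoted to the following result.

\begin{theorem}\label{th:main}
Let $f:M\to\R$ have a nonempty compact set of minimizers $U^*$. The following statements are equivalent.
\begin{itemize}
\item[a)] $f$ is convex for some complete metric on $M$, and $U^*$ is a cell.
\item[b)] $f$ is convex for some Hadamard metric on $M$.
\item[c)] $f$ is convex for some Hadamard metric on $M$ with sectional curvature at most $-1$.
\item[d)] The following three conditions hold:
\begin{itemize}
\item[{\bf h1)}] $f$ is coercive and lower-$C^2$, and has no stationary point outside $U^*$;
\item[{\bf h2)}] $f$ is convex for some Riemannian metric on a neighborhood of $U^*$, and $U^*$ is a cell;
\item[{\bf h3)}] $f$ has a stable ray.
\end{itemize}
\end{itemize}
\end{theorem}

We first record three consequences. The first follows at once from the theorem and Proposition \ref{pr:cell}.

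\begin{corollary}\label{co:univ}
A convex function with a unique minimizer on a complete Riemannian manifold is convex for a Hadamard metric of curvature at most $-1$. More generally, if its set of minimizers is nonempty, compact and of dimension other than $4$ and $5$, this conclusion holds if and only if that set is homeomorphic to a closed ball.
\end{corollary}

\begin{corollary}\label{co:tame}
Suppose that $f$ is $C^2$ outside a compact set, or that $M$ is open in $\R^n$ and $f$ is definable in an o-minimal structure (for instance, a maximum of finitely many polynomials). Suppose also that $U^*$ is nonempty and compact. Then $f$ is convex for a Hadamard metric if and only if {\bf h1} and {\bf h2} hold.
\end{corollary}
\begin{proof}
We show that {\bf h1} implies {\bf h3}. There is a $C^2$ curve $\gamma$, near which $f$ is $C^2$, with $(f\circ\gamma)'>0$ and $f\circ\gamma\to\infty$. In the first case, take a gradient curve starting at a high level. In the second case, $f$ is $C^2$ on a dense open definable set, and definable choice and the monotonicity theorem give such a curve in that set \cite{DM}. Reparametrize $\gamma$ so that $f(\gamma(t))-e^t$ is constant. Near the jets of $\gamma$ the functions $D$ and $m$ are continuous, and on these jets both equal $e^t$. Hence $\gamma$ is a stable ray.
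\end{proof}

\begin{corollary}
Under {\bf h1}, {\bf h2} and {\bf h3} there is a Hadamard metric for which the method \eqref{eq:prox} converges to a solution of \eqref{eq:P}, from every starting point and for all $\lambda_k>0$ with $\sum_k1/\lambda_k=\infty$.
\end{corollary}
\begin{proof}
By \cite[Theorem 6.1]{FO}, this convergence holds for every convex function with a minimizer on a Hadamard manifold.
\end{proof}

\begin{remark}
The condition on $U^*$ cannot be dropped from a), even when $M=\R^5$. Mazur \cite{Ma} constructed a compact $4$-manifold $U$ whose boundary is not simply connected and such that $U\times[0,1]$ is a ball. Attach $\partial U\times[0,\infty)$ to $U$, and choose a metric that is a product on a neighborhood of this cylinder. The product of the resulting manifold with $\R$ is diffeomorphic to $\R^5$. On it, $f(x,s)=d(x,U)+s^2$ is convex, and $U^*=U\times\{0\}$ is not a ball. Noncompact examples of this kind are given in \cite{BCR}.
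\end{remark}

The main task is to prove that d) implies c). In the next three subsections we assume {\bf h1}, {\bf h2} and {\bf h3}.

\subsection{Negative curvature near the minimizers}
Let $g$ be the metric in {\bf h2}. We use the notation of Section \ref{sec:conv} with $U=U^*$, and take $r$ so small that $f$ is convex on $B_{2r}(q)$ for all $q\in U$. Convexity along the segment from $q\in N$ to $x$ gives
\begin{equation}\label{eq:mP}
m(\grad P_q(x))\ge2\chi'(d_q^2(x))\,(f(x)-f^*)\ge0 .
\end{equation}
By Lemma \ref{lm:D}, the function $f$ remains convex under any change of metric for which $(\nabla-\nabla')(v,v)$ is a nonnegative combination of the fields $\grad P_q$. We look for such a change among the tensors built from finitely many $P_q$.

\begin{lemma}\label{lm:flat}
There are points $q_1,\dots,q_l\in N$, with $U\subset\bigcup_iB_r(q_i)$, and a metric $g_1$ and a smooth function $\rho$ near $U$, such that the following statements hold with $P_i=P_{q_i}$.
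\begin{itemize}
\item[i)] Near $U$, $(\nabla-\nabla^1)(v,v)=\sum_iQ_i(v,v)\grad P_i$ for some smooth quadratic forms $Q_i$.
\item[ii)] Near $U$, $\grad_1\rho=\sum_i\alpha_i\grad P_i$ for some smooth functions $\alpha_i>0$.
\item[iii)] On $U$, $\grad_1\rho=E$ and $g_1(E,E)=2\rho$. The operator $\Hess_1\rho$ is positive definite there and is the identity on $T_xU$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Choice of the points.} Let $x\in U$. Since $-E(x)\in K_x$, it is a positive multiple of $\exp_x^{-1}q$ for some $q\in N\cap B_r(x)$. Choose $k+1$ points of $N$ near $q$ whose images under $\exp_x^{-1}$ are the vertices of a simplex in $T_xU$ with $\exp_x^{-1}q$ in its interior. For these points,
\begin{equation}\label{eq:span}
\text{the }\grad P_i(x)\text{ span }T_xU,\quad\text{and}\quad E(x)=\sum_ia_i\grad P_i(x)\text{ with all }a_i>0 .
\end{equation}
This property persists for nearby $x\in U$. It also persists when points are added, because small positive coefficients on the new gradients can be compensated by the old ones. By compactness, one finite family satisfies \eqref{eq:span} on all of $U$, and its balls cover $U$.

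The map $P=(P_1,\dots,P_l)$ is then an immersion on each $L_q$ near $U$, so it is locally injective on $U$. Two distinct points $x,x'\in U$ are separated by $P_q$ when $q$ is close to $x$. By compactness again, we may add points so that $P$ is injective on $U$. The equation for $a=(a_i)$ in \eqref{eq:span} is the linear system $\sum_ia_i\,dz(\grad P_i)=z$, which has smooth coefficients and full rank. Patching local solutions, we may take $a$ smooth.

Both $P$ and $z$ are injective on the compact set $U$ and are immersions on the $L_q$ near $U$. By the inverse function theorem and a partition of unity, \emph{every smooth function agrees on $U$ with a smooth function of $P$, and also with a smooth function of $z$.}

\emph{The metric.} Locally, $k$ of the $P_i$ are coordinates on $L_q$. By patching and by the last observation, there is a smooth symmetric matrix function $\mu$ on $\R^l$ such that the tensor $h=\sum_{i,j}\mu_{ij}(P)\,dP_i\otimes dP_j$ equals $|dz|^2-g$ on $T_xU$, for every $x\in U$. Put $g_1=g+h$. At $x\in U$ we have $g_1=|dz|^2$ on $T_xU$, and $g_1(y,\cdot)=g(y,\cdot)$ for $y\perp T_xU$. So $g_1$ is a metric near $U$.

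Let $G$ be the Gram matrix of the $\grad P_i$ for $g$. For $\alpha\in\R^l$,
\begin{equation}\label{eq:gram}
g_1\Big(\sum_i\alpha_i\grad P_i,\ \cdot\Big)=\sum_i\big((I+\mu G)\alpha\big)_i\,dP_i .
\end{equation}
The matrix $I+\mu G$ is invertible, since its determinant equals $\det(g^{-1}g_1)$. Next,
\[
2g_1\big((\nabla^1-\nabla)(v,v),w\big)=2(\nabla_vh)(v,w)-(\nabla_wh)(v,v).
\]
On the right side the terms $\mu_{ij}\,dP_i(v)\Hess P_j(v,w)$ cancel. Because $\mu$ is a function of $P$, each remaining term depends on $w$ only through a factor $dP_j(w)$. With \eqref{eq:gram}, this proves i). In particular $\nabla-\nabla^1$ takes values in $T_xU$ at each $x\in U$. Hence $N$ is totally geodesic for $g_1$, and $z$ is a Euclidean chart on it.

\emph{The function.} Put $b=(I+\mu G)a$. By \eqref{eq:span} and \eqref{eq:gram},
\begin{equation}\label{eq:b}
b\cdot dP=g_1(E,\cdot)=z\cdot dz\qquad\text{on }T_xU,\quad x\in U.
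\end{equation}
Choose smooth maps $\zeta:\R^l\to\R^k$ and $s,\beta:\R^k\to\R^l$ with $\zeta\circ P=z$, $s\circ z=P$ and $\beta\circ z=b$ on $U$. Define
\[
\varphi(w)=\tfrac12|\zeta(w)|^2+\beta(\zeta(w))\cdot\big(w-s(\zeta(w))\big),\qquad\rho=\varphi\circ P .
\]
At $w=P(x)$ with $x\in U$ we have $d\varphi=b+(z-b\cdot ds)\circ d\zeta$. Differentiating $s\circ z=P$ along $N$ and using \eqref{eq:b}, we get $b\cdot ds=z$ on $N$, hence on $U$. So $d\varphi=b$ at these points. By \eqref{eq:gram}, the identity in ii) holds with $\alpha=(I+\mu G)^{-1}d\varphi(P)$. This vector equals $a$ on $U$, so it is positive near $U$.

On $U$ we now have $\grad_1\rho=E$ and $2\rho=|z|^2=g_1(E,E)$. On $N$ the field $E$ is the position field of a Euclidean chart, so $\nabla^1_vE=v$ for $v\in TN$. By continuity, $\Hess_1\rho$ is the identity on $T_xU$ for all $x\in U$. Being symmetric, it preserves the normal space. For a normal vector $y\ne0$, items i) and ii) and \eqref{eq:Pq2} give
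\[
\Hess_1\rho(y,y)=g\Big(\nabla_y\sum_i\alpha_i\grad P_i,\ y\Big)=\sum_i\alpha_i\Hess P_i(y,y)>0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:neg}
Near $U$ there is a metric $g_0$ of negative sectional curvature such that $\Hess_0\rho$ is positive definite and, for some $c>0$,
\[
H_{g_0}(v)\ge c\,(f(x)-f^*)\,g_0(v,v),\qquad v\in T_xM.
\]
\end{lemma}
\begin{proof}
Fix $\kappa\in(0,1]$ with $\Hess_1\rho\ge\kappa g_1$ on $U$. For $\Lambda>0$, let $\psi:\R\to\R$ be smooth with $\psi'>0$ and
\[
\psi'(s)^2=\frac{1-e^{-2\Lambda s}}{2s}.
\]
We apply Lemma \ref{lm:lor} to $g_1$ and $\varrho=\psi\circ\rho$. On $U$ we have $W=e^{-2\Lambda\rho}>0$, so $g_0=g_1-d\varrho\otimes d\varrho$ is a metric near $U$. Put
\[
\Theta=\frac{\psi'(\rho)}{W}\Hess_1\varrho,\qquad\omega=\frac{\psi'(\rho)^2}{W}.
\]
On $U$ we have $\omega=(e^{2\Lambda\rho}-1)/(2\rho)\ge\Lambda$, and $\Theta=\omega\Hess_1\rho$ on $E^\perp$. Where $E\neq0$, it is an eigenvector of $\Theta$ with eigenvalue $(\psi'^2+2\rho\psi'\psi'')/W=\Lambda$. So all eigenvalues of $\Theta$ are at least $\kappa\Lambda$, and all but possibly one are at least $\kappa\omega$. For $g_1$-orthonormal $v,w$ at a point of $U$, Lemma \ref{lm:lor} yields
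\[
R_0(v,w,w,v)=R_1(v,w,w,v)-\frac{\Theta(v,v)\Theta(w,w)-\Theta(v,w)^2}{\omega}\le R_1(v,w,w,v)-\kappa^2\Lambda .
\]
Near $U$, Lemmas \ref{lm:lor} and \ref{lm:flat} yield
\[
(\nabla-\nabla^0)(v,v)=\sum_i\big(Q_i+\alpha_i\Theta\big)(v,v)\,\grad P_i .
\]
Fix $\Lambda$ so large that, on $U$, the curvature is negative and every form $Q_i+\alpha_i\Theta$ is positive definite. Both properties then hold near $U$. Since $H_g\ge0$ and $\sum_i\chi'(d_{q_i}^2)>0$ on $U$, the bound for $H_{g_0}$ follows from Lemma \ref{lm:D} and \eqref{eq:mP}. Finally, $\Hess_0\rho=\Hess_1\rho+2\rho\,\Theta$ on $U$, and this is positive definite.
\end{proof}

\begin{lemma}\label{lm:ball}
In the domain of $g_0$ there is a smoothly embedded closed ball $B$ with $U\subset\inter B$ whose boundary $\Sigma$ has the following properties. Its shape operator is positive definite, and $m$ is positive on its outer unit normal.
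\end{lemma}
\begin{proof}
The function $f$ is convex for $g_0$, so $U$ is locally convex for $g_0$. As the curvature is negative, near $U$ the $g_0$-distance $\delta$ to $U$ is convex, and it is $C^1$ off $U$; see \cite{BO} and \cite{Wa}. Convexity of $f$ along shortest segments to $U$ gives $m(\grad_0\delta)>0$ off $U$.

By the smoothing theorem of Greene and Wu \cite{GW}, a locally strongly convex function is a uniform limit of smooth functions with positive definite Hessian. Apply this to $\delta+\rho/j$. For a small fixed $\eta>0$, we obtain smooth functions $b_j$ with $\Hess_0b_j>0$ that converge to $\delta$ uniformly on $\{\delta\le3\eta\}$. Since they are convex, their gradients converge to $\grad_0\delta$ uniformly on $\{\eta/2\le\delta\le2\eta\}$.

For large $j$, let $B$ be the component of $\{\delta\le2\eta,\ b_j\le\eta\}$ that contains $U$. Its boundary is a regular level set of $b_j$ and has the two stated properties. All critical points of $b_j$ in the compact connected manifold $B$ are nondegenerate minima. By Morse theory there is only one, and $B$ is diffeomorphic to a ball.
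\end{proof}

Let $t$ be the $g_0$-distance from $B$. Choose $\varepsilon>0$ so small that on the outer collar $\Sigma\times[0,4\varepsilon]$ we have $g_0=dt^2+g^t$, the hypersurfaces $\Sigma\times\{t\}$ have positive definite shape operator, and $m(\partial_t)>0$. By Lemma \ref{lm:neg} and item iii) of Lemma \ref{lm:S}, the $t$-lines in this collar have stable jets.

\subsection{From one stable ray to a foliation}
Put $M_1=M\setminus\inter B$. Call a smooth vector field $V$ on $M_1$ \emph{ascending} if $m(V)>0$ everywhere and $V=\partial_t$ on $\Sigma\times[0,3\varepsilon]$.

On each compact set $M_1\cap\{f\le c\}$, the function $f$ increases along such a field at a rate bounded away from zero. So every backward orbit reaches $\Sigma$, and $f\to\infty$ along every forward orbit. Sending a point to the starting point of its orbit gives a smooth submersion $\pi_V:M_1\to\Sigma$. If all forward orbits exist for all time, the flow is a diffeomorphism from $\Sigma\times[0,\infty)$ onto $M_1$.

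\begin{lemma}\label{lm:tube}
There are an ascending field $Y$, a closed set $\mathcal T\subset M_1$, a nonempty open set $O\subset\Sigma$ and a number $c_1$ with the following properties. Every forward orbit of $Y$ starting in $\mathcal T$ exists for all time, stays in $\mathcal T$ and is a stable ray. Moreover $f<c_1$ on $B$ and on the collar, and
\[
\pi_Y^{-1}(O)\cap\{f\ge c_1\}\subset\mathcal T .
\]
\end{lemma}
\begin{proof}
Let $\gamma$ be a stable ray. Since stability is an open condition, we may assume that $\gamma$ is smooth. The function $f\circ\gamma$ is convex and strictly increasing, so it tends to infinity and $\gamma$ is a proper embedding. Discarding an initial arc, we may assume that $\gamma$ avoids $B$ and the collar.

Take tubular coordinates $(y,s)\in\R^{n-1}\times(0,\infty)$, also avoiding these sets, in which $\gamma(s)=(0,s)$. There is a continuous $\delta(s)>0$ such that every curve $(y(s),s)$ with $|y|,|y'|,|y''|\le\delta$ has stable jets, and such that $f(y,s)\ge f(\gamma(s))-1$ for $|y|\le\delta(s)$. Summing a partition of unity with small coefficients, we find a smooth $\ell(s)>0$ with $\ell,|\ell'|,|\ell''|\le\delta$. The curves
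\[
s\mapsto(\ell(s)w,\,s),\qquad s\ge1,\quad|w|\le1,
\]
are stable rays, and they fill a closed set $\mathcal T$. They are orbits of the field $\partial_s+(\ell'/\ell)\,y\cdot\partial_y$.

By {\bf h1}, near each point of $M_1$ there is a vector field on which $m>0$, and this condition is convex. A partition of unity therefore gives an ascending $Y$ that equals the above field near $\mathcal T$. Take $O=\pi_Y(\inter\mathcal T)$, and take $c_1$ larger than all values of $f$ on $B$, on the collar and on $\mathcal T\cap\{s=1\}$.
\end{proof}

The next lemma moves any proper compact set of orbits into the tube, within a fixed range of values of $f$. For smooth $f$ one would slide along the level sets. A smooth field cannot follow a level set across a kink, but regularity shows that it can come close enough.

\begin{lemma}\label{lm:steer}
Let $F\subsetneq\Sigma$ be compact and let $c\ge c_1$. There is an ascending field $V$, equal to $Y$ outside a compact subset of $\{c<f<c+3\}$, such that every orbit of $V$ through $\pi_Y^{-1}(F)\cap\{f=c\}$ meets $\{f=c+3\}$ in $\mathcal T$.
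\end{lemma}
\begin{proof}
On the sphere $\Sigma$, take a vector field $Z_0$ with a source outside $F$ and a sink in $O$ that attracts all points other than the source. There is $T>0$ such that its flow maps $F$ into $O$ at all times greater than $T$. Let $Z$ be a smooth field on $\{f>c\}$ with $d\pi_Y(Z)=Z_0$.

At each point, the function $b\mapsto m(Z+bY)$ is continuous and increases at a rate of at least $m(Y)>0$. Let $b_*$ be its zero. Then $b_*$ is locally bounded. It is upper semicontinuous, because $\{b_*<b\}=\{m(Z+bY)>0\}$ is open. Hence there are smooth functions $b_j>b_*$ that decrease pointwise to $b_*$.

We claim that, for some $j$, every orbit of $Z+b_jY$ needs time greater than $T$ to cross the compact set $\Omega=\{c+1\le f\le c+2\}$. Otherwise there are orbits $x_j:[0,T_j]\to\Omega$ of these fields with $T_j\le T$ and $f(x_j(T_j))-f(x_j(0))=1$. They are uniformly Lipschitz. Along a subsequence, $T_j\to T'$, the curves $x_j$ converge uniformly to a Lipschitz curve $x$, and $b_j\circ x_j$ converges weak-$*$ in $L^\infty$ to a function $\beta$. Then $x'=Z(x)+\beta Y(x)$ almost everywhere.

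For $j\ge i$ we have $b_j\le b_i$, so $\beta\le b_i\circ x$ almost everywhere for each $i$. Therefore $\beta\le b_*\circ x$, and
\[
(f\circ x)'=m(x')\le0\qquad\text{almost everywhere.}
\]
This contradicts $f(x(T'))-f(x(0))=1$ and proves the claim.

Let $\phi:M\to[0,1]$ be smooth, equal to $1$ on $\Omega$ and compactly supported in $\{c<f<c+3\}$. With $j$ as in the claim, the field $V=\phi\,(Z+b_jY)+(1-\phi)Y$ is ascending, and $d\pi_Y(V)=\phi Z_0$. While an orbit of $V$ passes from level $c$ to level $c+3$, its image under $\pi_Y$ follows the flow of $Z_0$ for a time greater than $T$. So if this image starts in $F$, it ends in $O$, and Lemma \ref{lm:tube} applies.
\end{proof}

\begin{lemma}\label{lm:fol}
There is an ascending field $X$ whose forward orbits all exist for all time and are stable rays.
\end{lemma}
\begin{proof}
For an ascending field $V$, let $j_V(x)$ be the jet of its orbit at $x$. A \emph{gain} for $V$ is a smooth function $\nu\ge0$, vanishing on $\Sigma\times[0,3\varepsilon]$, such that $j_V+\nu V$ is stable everywhere. Given a gain, solve $dw(V)=\nu$ with $w=0$ on $\Sigma$, and put $X(V,\nu)=e^wV$. This field is ascending. For any connection,
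\[
\nabla_{e^wV}(e^wV)=e^{2w}(\nabla_VV+\nu V),
\]
so its orbits have stable jets. It remains to prevent these orbits from escaping in finite time.

By item i) of Lemma \ref{lm:S} and a partition of unity, $V_0=Y$ has a gain $\nu_0$ that vanishes on $\mathcal T$. Cover $\Sigma$ by two closed hemispheres. Let $\Sigma_i$ be the first for odd $i$ and the second for even $i$. Suppose that $V_{i-1}$, its gain $\nu_{i-1}$ and a number $c_i\ge c_1$ have been chosen, with $(V_{i-1},\nu_{i-1})=(Y,\nu_0)$ on $\{f\ge c_i\}$. This is the case for $i=1$.

Every orbit of an ascending field meets $\{f=c_i\}$ exactly once. Hence
\[
F=\pi_Y\big(\pi_{V_{i-1}}^{-1}(\Sigma_i)\cap\{f=c_i\}\big)
\]
is a compact proper subset of $\Sigma$. Take $V$ from Lemma \ref{lm:steer} for this $F$ and $c=c_i$, and put $V_i=V_{i-1}+(V-Y)$. By Lemma \ref{lm:S}, we obtain a gain $\nu_i$ for $V_i$ by adding to $\nu_{i-1}$ a large bump function compactly supported in $\{c_i<f<c_i+3\}$.

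Above level $c_i+3$, the orbits of $X_i=X(V_i,\nu_i)$ that start in $\Sigma_i$ run in $\mathcal T$, where $V_i=Y$ and $\nu_i=0$. There each of them is an orbit of $Y$ traversed at a constant multiple of its speed, so it exists for all time. By compactness of $\Sigma_i$, we can choose $c_{i+1}\ge c_i+3$ larger than all values of $f$ on these orbits up to time $i$. This completes the inductive step.

Later steps do not change $X_i$ on $\{f<c_{i+1}\}$. So the fields $X_i$ stabilize on compact sets to an ascending field $X$ with stable jets. An orbit of $X$ starting in $\Sigma_i$ exists at least up to time $i$. Each point of $\Sigma$ lies in $\Sigma_i$ for infinitely many $i$, so every orbit exists for all time.
\end{proof}

\subsection{Construction of the metric}
\begin{lemma}\label{lm:metric}
The metric $g_0$ on $B$ extends to a Hadamard metric on $M$ for which $f$ is convex and whose sectional curvature is bounded above by a negative constant.
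\end{lemma}
\begin{proof}
Use the flow of $X$ to identify $M_1$ with $\Sigma\times[0,\infty)$, so that $X=\partial_t$. This agrees with the collar coordinates for $t\le3\varepsilon$, and it shows that $M$ is diffeomorphic to $\R^n$. Fix a metric $h$ on $\Sigma$, with norm $|\cdot|$, and put $\bar g=dt^2+h$. Write tangent vectors as $v=\tau\partial_t+y$ with $y\in T\Sigma$.

There is a continuous function $A(t)\ge1$ such that
\begin{equation}\label{eq:A}
m(\partial_t)\ge\frac1A,\qquad m(y)\ge-A|y|,\qquad H_{\bar g}(v)\ge\frac{\tau^2}{A}-A|y|^2 .
\end{equation}
It suffices to find a constant $A$ on each compact set, and only the last inequality needs proof. The jets $[\partial_t]_{\bar g}$ are stable. So there is $\eta>0$ such that $D([\partial_t+y]_{\bar g}-\eta\partial_t)\ge0$ for $|y|\le\eta$. By Lemma \ref{lm:D}, $H_{\bar g}(v)\ge\eta\,m(\partial_t)\tau^2$ when $|y|\le\eta|\tau|$. When $|y|>\eta|\tau|$, the inequality follows from item ii) of that lemma.

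\emph{The tangential part.} Choose a smooth family of metrics $\tilde h_t$ on $\Sigma$, equal to $g^t$ for $t\le2\varepsilon$ and to $h$ for $t\ge3\varepsilon$. Let $\tilde S=\frac12\tilde h_t^{-1}\partial_t\tilde h_t$. For $t\le2\varepsilon$, the operator $\tilde S$ is positive definite. So is $\partial_t\tilde S+\tilde S^2$, by the Riccati equation and the negative curvature of $g_0$.

Given $\Lambda\ge1$, we need a smooth convex function $u\ge0$ with
\begin{equation}\label{eq:u}
u=0\text{ on }[0,\varepsilon],\qquad u'\ge\Lambda\text{ on }[2\varepsilon,\infty),\qquad\sup_t\,A^4(1+u')e^{-2u}<\infty .
\end{equation}
Take a smooth convex $\varphi\ge4\ln A$ with $\varphi'\ge\Lambda$, and put $u_1(t)=-\ln\int_t^\infty e^{-\varphi}$. Since $\int_t^\infty e^{-\varphi}\le e^{-\varphi(t)}/\varphi'(t)$, we have
\[
u_1'\ge\varphi',\qquad u_1''=u_1'(u_1'-\varphi')\ge0,\qquad(1+u_1')e^{-u_1}\le2e^{-\varphi}\le2A^{-4}.
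\]
Let $\phi$ be smooth and nondecreasing, equal to $0$ on $[0,\varepsilon]$ and to $1$ on $[2\varepsilon,\infty)$. Then $u(t)=\int_0^t\phi\,u_1'$ is convex and satisfies \eqref{eq:u}.

Put $h_t=e^{2u}\tilde h_t$ and $S=\frac12h_t^{-1}\partial_th_t=\tilde S+u'I$. Then
\[
\partial_tS+S^2=\partial_t\tilde S+\tilde S^2+2u'\tilde S+(u''+u'^2)I .
\]
Fixing $\Lambda$ large, we obtain for all $t\ge0$
\begin{equation}\label{eq:S}
c(1+u')I\le S\le C(1+u')I,\qquad\partial_tS+S^2\ge cI .
\end{equation}
In the rest of the proof, $c$ and $C$ denote positive constants, not always the same, that depend neither on the point nor on the parameter $a$ introduced next.

\emph{The radial part.} For $a\in(0,1)$, let $\varrho(t)$ be smooth and convex, zero near $t=0$, with $\varrho'=\sqrt{1-a^2}$ for $t\ge\varepsilon$. Define a smooth metric on $M$ by
\[
\hat g=g_0\ \text{ on }B,\qquad\hat g=(1-\varrho'^2)\,dt^2+h_t\ \text{ on }M_1 .
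\]
It is complete, because $t$ is proper and $(1/a)$-Lipschitz on $M_1$.

For $t\le\varepsilon$ we have $\hat g=g_0-d\varrho\otimes d\varrho$. Here $\Hess_0\varrho\ge0$, and $\grad_0\varrho$ is a nonnegative multiple of $\partial_t$. By Lemmas \ref{lm:lor} and \ref{lm:D}, the curvature of $\hat g$ is negative and $H_{\hat g}\ge H_{g_0}\ge0$ on the compact set $B\cup\{t\le\varepsilon\}$.

For $t\ge\varepsilon$ we have $\hat g=a^2dt^2+h_t$. The slices have unit normal $e_0=\partial_t/a$ and shape operator $S/a$. Let $e_1,e_2$ be orthonormal and tangent to a slice. Since $u\ge0$ and $\tilde h_t$ is eventually constant, the curvature of $h_t$ and the $h_t$-norm of the covariant derivative of $S$ along the slice are bounded. The Riccati, Gauss and Codazzi equations, with \eqref{eq:S}, give
\[
\hat R(e_0,e_2,e_2,e_0)\le-\frac{c}{a^2},\qquad\hat R(e_1,e_2,e_2,e_1)\le C-\frac{c}{a^2},\qquad|\hat R(e_0,e_2,e_2,e_1)|\le\frac Ca .
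\]
If $n=2$ only the first term occurs. Otherwise every tangent plane has an orthonormal basis of the form $(\cos\vartheta\,e_0+\sin\vartheta\,e_1,\ e_2)$. So the sectional curvature is at most $-c/a^2+C/a+C$, which is less than $-1$ for small $a$.

Finally, for $t\ge\varepsilon$ the geodesic equations of $\hat g$ read
\[
[v]_{\hat g}=[v]_{\bar g}+a^{-2}h_t(Sy,y)\,\partial_t-2\tau Sy-\Gamma_t(y,y),
\]
where $\Gamma_t$, the difference of the connections of $\tilde h_t$ and $h$, is bounded. Lemma \ref{lm:D}, \eqref{eq:A} and \eqref{eq:S} give
\begin{align*}
H_{\hat g}(v)&\ge\frac{\tau^2}{A}+\frac{c\,e^{2u}(1+u')}{a^2A}|y|^2-CA(1+u')|\tau||y|-CA|y|^2\\
&\ge\frac{1+u'}{A}\Big(\frac{c\,e^{2u}}{a^2}-CA^4(1+u')\Big)|y|^2 ,
\end{align*}
where the second line comes from minimizing over $\tau$. By \eqref{eq:u}, this is nonnegative for all $t\ge\varepsilon$ once $a$ is small. Hence $f$ is convex for $\hat g$.
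\end{proof}

\subsubsection*{Proof of Theorem \ref{th:main}}
\begin{proof}
If d) holds, multiplying the metric of Lemma \ref{lm:metric} by a small constant gives c). Clearly c) implies b), and b) implies a) by Proposition \ref{pr:cell}.

Assume a), with complete metric $g$. Then {\bf h2} holds and $f$ is lower-$C^2$. The manifold $M$ is not compact. Otherwise $f$ would be constant, and the map $z$ would be a local diffeomorphism from the compact manifold $U^*=M$ to $\R^n$.

Fix $p\in U^*$ and $t_0>0$ with $U^*\subset B_{t_0}(p)$. On the sphere of radius $t_0$ about $p$ we have $f\ge f^*+\delta$ for some $\delta>0$. By convexity, $f(x)\ge f^*+\delta\,d(p,x)/t_0$ outside $B_{t_0}(p)$, so $f$ is coercive. If $\sigma$ is a geodesic with $\sigma(0)=p$, and $\sigma(t)\notin U^*$ for some $t>0$, then
\[
m(\sigma'(t))\ge\frac{f(\sigma(t))-f^*}{t}>0 .
\]
So no point outside $U^*$ is stationary, and {\bf h1} holds.

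Now let $\sigma$ be a unit-speed minimizing ray from $p$, and put $\gamma(t)=\sigma(t_0e^t)$. Its jets are $[\gamma']_g+\gamma'$, and $m(\gamma')>0$. By item ii) of Lemma \ref{lm:S}, $\gamma$ is a stable ray. This proves {\bf h3}, and hence d).
\end{proof}

\section{Examples}\label{sec:ex}
Both examples are maxima of finitely many analytic functions. The first shows that {\bf h3} does not follow from {\bf h1} and {\bf h2}. The second shows that the Hadamard metric in Theorem \ref{th:main} cannot always be flat, even locally.

\subsection{Example}
On $\R^n$ let
\[
f(x)=\max\Big\{|x|^2+\tfrac35\cos|x|^2,\ |x|^2-\tfrac35\cos|x|^2\Big\}=F(|x|^2),\qquad F(s)=s+\tfrac35|\cos s| .
\]
The one-sided derivatives of $F$ are at least $2/5$, so $f$ is coercive and the origin is its only stationary point. Near the origin $f$ is smooth and strongly convex. Thus {\bf h1} and {\bf h2} hold.

\begin{claim}
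The function $f$ is not convex for any complete metric on $\R^n$.
\end{claim}
\begin{proof}
By Theorem \ref{th:main}, it suffices to exclude a stable ray $\gamma$. Along such a ray, $f\circ\gamma$ is convex and increases to infinity. For large $j$, let $t_j$ be the time at which $|\gamma|^2=s_j:=\pi/2+j\pi$. At $s_j$ the slope of $F$ jumps from $2/5$ to $8/5$, so at $t_j$ the slope of $f\circ\gamma$ is multiplied by $4$. Since $F(s_{j+1})-F(s_j)=\pi$, convexity gives $t_{j+1}-t_j\le C4^{-j}$. Then $(t_j)$ is bounded while $|\gamma(t_j)|\to\infty$, which is impossible.
\end{proof}

\subsection{Example}
Let $n=2^k$ and let $\mathcal G\subset O(n)$ be the real Clifford group. We use two published facts. First, $\mathcal G$ is finite, contains $-I$ and has order $2^{O(k^2)}$ \cite{NRS}. Second, it is an orthogonal $2$-design \cite{HFGW}, which means that every $\mathcal G$-invariant $4$-tensor on $\R^n$ is $O(n)$-invariant. In particular $\mathcal G$ acts irreducibly.

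Let $\mathcal A$ be the orbit of a unit vector under $\mathcal G$. It is symmetric and spans $\R^n$. Define
\[
f(x)=\max_{a\in\mathcal A}\ \arsinh\langle a,x\rangle .
\]
For the hyperbolic metric $|dx|^2-\langle x,dx\rangle^2/(1+|x|^2)$, the distance to the convex half-space $\{\langle a,x\rangle\le0\}$ is $\max\{0,\arsinh\langle a,x\rangle\}$. So $f$ is convex on hyperbolic space, and the origin is its only minimizer.

\begin{claim}
If $k$ is large, there is no local $C^3$ diffeomorphism $\Phi$ with $\Phi(0)=0$ such that $f\circ\Phi$ is convex near $0$ in the Euclidean sense.
\end{claim}
\begin{proof}
Suppose that $\Phi$ exists. Composing with a linear map, we may assume $d\Phi(0)=I$. Let $Q$ and $T$ be the second and third derivatives of $\Phi$ at $0$. If $a$ is the only maximizer of $\langle\cdot,y\rangle$ on $\mathcal A$, then $f\circ\Phi=\arsinh\langle a,\Phi\rangle$ near $sy$ for small $s>0$. Its second derivative there in a direction $v$ is
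\[
\langle a,Q(v,v)\rangle+s\big(\langle a,T(y,v,v)\rangle-\langle a,y\rangle\langle a,v\rangle^2\big)+o(s)\ge0 .
\]
Taking $y=a$, and using that $\mathcal A$ is symmetric and spans, we get $Q=0$. Hence
\begin{equation}\label{eq:T}
\langle a,T(y,v,v)\rangle\ge\langle a,y\rangle\langle a,v\rangle^2\qquad\text{for all }v .
\end{equation}
Replacing $y$ by $y+\eta a$ and letting $\eta\downarrow0$, we see that \eqref{eq:T} holds whenever $a$ maximizes $\langle\cdot,y\rangle$ on $\mathcal A$, uniquely or not.

This family of inequalities is $\mathcal G$-invariant, so we may replace $T$ by its average over $\mathcal G$. The average is symmetric and $O(n)$-invariant. Therefore, for some $\kappa\in\R$,
\[
T(y,v,v)=\kappa\big(|v|^2y+2\langle y,v\rangle v\big).
\]
The choice $y=v=a$ in \eqref{eq:T} gives $\kappa\ge1/3$.

Each spherical cap $\{y:\langle a,y\rangle\ge1/2\}$ has normalized measure at most $e^{-n/8}$, and $|\mathcal A|e^{-n/8}<1$ for large $k$. So there is a unit vector $y$ with $c:=\max_{a\in\mathcal A}\langle a,y\rangle\in(0,1/2)$. Let $a$ attain this maximum and take $v=a-y$. Then \eqref{eq:T} becomes
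\[
2\kappa(1-c)(2c-1)\ge c(1-c)^2 .
\]
The left side is negative and the right side is positive, a contradiction.
\end{proof}

\section{Final Remarks}
For problems whose solution set is a cell, Hadamard metrics make convex exactly the same functions as arbitrary complete metrics do, and in high dimension strictly more functions than smooth changes of coordinates. For a coercive function that is convex near such a solution set and has no other stationary point, which is the global form of the hypotheses in \cite{BFO}, the only remaining obstruction is the absence of a stable ray.

Theorem \ref{th:main} reduces the global problem to the local condition {\bf h2}; it does not say which degenerate functions satisfy that condition. It is an existence result, and we make no claim about the cost of computing the metric. The curvature of our metrics need not be bounded below. We do not know which functions admit a Hadamard metric of bounded curvature, nor what the correct statement is when $U^*$ is noncompact or empty.

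\section{Appendix}
We prove item ii) of Proposition \ref{pr:cell}. It is used only in the second assertion of Corollary \ref{co:univ}.

\begin{proof}
We may assume $k\ge1$. Choose finitely many $q_i\in N$ whose balls $B_r(q_i)$ cover $U$, and put $Z=\sum_i\grad P_{q_i}$, with $P_q$ as in \eqref{eq:Pq}. This field has compact support. Since $K_x$ is a convex cone, $-Z(x)\in K_x$ for all $x\in U$.

Let $x\in\partial U$. The vector $-Z(x)$ points to some $q\in N\cap B_r(x)$. The segments from points of $U$ near $x$ to points of $N$ near $q$ lie in $N$ after their initial point. So at each of its points near $x$, the set $U$ contains a $k$-dimensional cone of fixed size around the direction $-Z$. Extend $Z|_U$ to a smooth field on $L_q$ near $x$. In a flow box of this field, the cone property shows that $U$ is the region under a Lipschitz graph.

Consequently, near $\partial U$ in $U$, the time $\tau$ that an orbit of $Z$ needs to reach $\partial U$ is continuous and has derivative $-1$ along orbits. Approximate the graphs uniformly by smooth ones, and patch the corresponding time functions with a fixed partition of unity. This gives a smooth $\tilde\tau$, as close to $\tau$ as we wish, with $d\tilde\tau(Z)<0$.

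Fix a small $\eta>0$ and take $|\tilde\tau-\tau|<\eta/2$. Then $U'=U\setminus\{\tilde\tau<\eta\}$ is a smooth compact $k$-manifold in $N$, the field $Z$ points outward along $\partial U'$, and every backward orbit from $U$ enters $U'$. Sliding along orbits shows that $U'$ is homeomorphic to $U$.

A smooth manifold homeomorphic to the closed $k$-ball is diffeomorphic to it if $k\le3$ \cite{Mu} or $k\ge6$ \cite[\S9]{Mi}. Let $\zeta$ be a diffeomorphism from $U'$ onto the unit ball. In the interior of $U'$, replace $Z$ by the position field of $\zeta$, passing from one field to the other by convex combination in a thin collar of $\partial U'$ where both increase $|\zeta|$. Extend this modification smoothly to $M$ with compact support, and let $\phi_t$ be the flow of the new field $Z$.

For large $T$, the set $\phi_{-T}(U)$ lies in $\{|\zeta|<1/2\}$, where $d\zeta(Z)=\zeta$. Extend $\zeta$ smoothly to $M$ and put $z=e^T\zeta\circ\phi_{-T}$. This map is injective on $U$. The differential of $\phi_{-T}$ maps $T_xU$ onto a tangent space of $N$, for $x\in N$ and, by continuity, for all $x\in U$. So $dz$ is an isomorphism on each $T_xU$. Finally $dz(Z)=z$ on $U$, so $E(x)=Z(x)\in-K_x$, and $U$ is a cell.
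\end{proof}

\end{document}
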